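# Portfolio Optimization with Variable Transaction Costs: The Number of Subproblems under a Budget Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm of Best and Hlouskova rebalances a portfolio of $n$ assets, each with $K$ purchase and $K$ sales cost brackets, by solving a finite sequence of smooth subproblems. We determine how the length of this sequence grows with $K$. We assume a single budget equation, nondegenerate iterates, and a strongly convex objective whose smooth pieces have a common condition bound $\kappa$. The answer depends on the unit in which holdings are recorded. For amounts of money or portfolio weights, the algorithm solves $O(n^3\kappa K^2\log(n\kappa))$ subproblems, whatever the positions of the breakpoints and the jumps in the cost rates. The exponent 2 is attained for every $n\ge4$. For numbers of shares, it solves $O(K^{(n+1)/2})$ subproblems, with a constant depending on $n$, $\kappa$ and the share prices. For every $n\ge3$, this exponent is attained by one mean-variance utility function and one price vector. In particular, the exact exponent for four assets is $5/2$.

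**Keywords** Convex programming · Portfolio optimization · Variable transaction costs · Active set methods · Worst-case complexity

## 1 Introduction

The rate that a large investor pays for a trade rises with its size. This can be modeled by dividing the possible purchases and sales of each asset into brackets, each with its own convex cost function. More brackets give a more accurate model, so it is natural to ask how much computation they add.

Reference [1] gives an algorithm for $K$ purchase and $K$ sales brackets per asset, extending the method of [2] for $K=1$. It confines each holding to one bracket or one breakpoint, solves the resulting smooth problem, and releases the holding with the most negative multiplier. The termination proof shows that no subproblem is repeated, which bounds their number by $(4K+1)^n$. Degeneracy and computational experience are treated in [3]. In [4], piecewise linear costs are handled by smoothing, followed by an active set method.

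Several complexity results are known for related methods. In [5], Wolfe's method and the Lawson–Hanson method are shown to need exponentially many iterations in the worst case. Reference [6] proves exact termination of active set methods for least squares problems with bounds, in a number of iterations polynomial in the dimension and in a circuit imbalance measure of the data. In [7], and in [8] for one equation and bounds, the time needed to identify active constraints is bounded using curvature and a strict complementarity margin. These results do not determine the dependence on $K$. Margins can be arbitrarily small, and the formulation with one variable per bracket need not be strongly convex.

The contribution of this paper is to find the exact exponent of $K$ for the algorithm of [1] under a budget constraint. A prime indicates a transpose, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$th unit vector. The problem is

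$$\min\Big\{G(x)=f(x)+\sum_{i=1}^n\varphi_i(x_i)\ \Big|\ \sum_{i=1}^n x_i=W,\ \ \xi_1\le x\le \xi_{2K+1}\Big\}.\tag{1}$$

Here $x_i$ is the money held in asset $i$, $-f$ is the expected utility, and $\varphi_i$ is the total transaction cost of asset $i$. Its breakpoints are $\xi_{1i}<\dots<\xi_{2K+1,i}$, and the middle one is the target $\hat x_i$. A *bracket* is a closed interval between consecutive breakpoints of one asset.

Holdings may instead be recorded as numbers of shares $x_i/\pi_i$, where $\pi_i>0$ is a price. This does not change the solution of any subproblem. It does multiply the multipliers of asset $i$ by $\pi_i$, and so it changes which subproblem is solved next. Let $\omega=\max_i\pi_i/\min_i\pi_i$, and let $N$ be the number of subproblems solved. Under Assumption 2.1 below, which requires nondegeneracy and a condition bound $\kappa$, we prove the following.

| Unit of holdings | Upper bound on $N$ | Lower bound for a fixed $f$ and $\pi$ |
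|---|---|---|
| Money or weights ($\omega=1$) | $1000\,n^3\kappa K^2\log_2(6n\kappa)$ | $2K^2$, for $n\ge4$ |
| Shares, $n\ge3$ | $C(n,\kappa,\omega)\,K^{(n+1)/2}$ | $K^{(n+1)/2}/42$, for $K\ge3$ |

The half-integer exponent for even $n$ is caused by curvature. With linear utility and piecewise linear costs, the count for even $n$ is $O(K^{n/2})$ (Remark 3.1).

Three ideas come from earlier work. Combining geometric progress with a proximity estimate to obtain exact termination is the approach of [6, 9, 10]. Our measure of progress is the optimality gap used for support vector machines in [11]. Nesting one long run inside another, and rescaling variables to control a pivot rule, go back to [12].

Section 2 divides a run into blocks on which the marginal costs are nearly constant. Section 3 counts the steps in these blocks. Section 4 constructs the examples, and Sect. 5 summarizes the results.

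## 2 Marginal Costs and Progress of the Algorithm

The main result of this section is Lemma 2.3, which reduces the analysis to a combinatorial question.

**Assumption 2.1**

(i) Each $\varphi_i$ is convex, and is twice continuously differentiable on each bracket. The function $f$ is twice continuously differentiable on the box $\xi_1\le x\le\xi_{2K+1}$.

(ii) There are $0<\mu\le L$ such that, on every product of brackets, the eigenvalues of $\nabla^2G$ lie in $[\mu,L]$. We put $\kappa=L/\mu$.

(iii) Problem (1) is feasible, and the solution of each subproblem encountered has a component that is not at a breakpoint.

**Remark 2.1** (a) With the budget treated as one equation, (iii) is the nondegeneracy assumption of [1]. For a feasible problem it can fail only if $W$ is one of the finitely many sums of breakpoints.

(b) Write $\varphi_i$ as a continuously differentiable function plus a convex piecewise linear function having the same jumps in slope as $\varphi_i$. Move the first part into $f$, and divide $G$ by $L$. Neither operation changes the iterates. In Sects. 2 and 3 we may therefore assume that the cost has a constant slope $\sigma_P$ on each bracket $P$. Averaging the Hessian along a segment gives, for any $x,y$ in the box,

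$$\nabla f(y)-\nabla f(x)=H(y-x),\qquad H=H',\qquad \kappa^{-1}I\preceq H\preceq I,\tag{2}$$

where $H$ depends on $x$ and $y$.

**Definition 2.1** Let $P$ be a bracket of asset $i$. At $x$, it is *full* if $x_i$ is at least its right endpoint, *empty* if $x_i$ is at most its left endpoint, and *free* otherwise. An asset is free if it has a free bracket. The *marginal cost* of $P$ is
$$m_P(x)=(\nabla f(x))_i+\sigma_P.$$

At the solution of a subproblem, all free brackets have the same marginal cost $\lambda$. In this notation, the method of [1] is as follows.

**Algorithm**

*Step 0. Initialization.* Given a feasible $x^0$, fix each asset that equals its target. Confine every other asset to a bracket containing $x_i^0$, taking the one nearer the target if there are two. Minimize $G$ under these restrictions to obtain $x^1$, and set $j=1$.

*Step 1. Multipliers.* For each asset at a breakpoint, the bracket $P$ just above it has *violation* $\lambda-m_P(x^j)$. The bracket $P$ just below it has violation $m_P(x^j)-\lambda$. Stop if no violation is positive.

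*Step 2. Selection.* Choose a bracket that maximizes its violation times the price of its asset, breaking ties arbitrarily. This bracket *enters*. It is *raised* if it is empty and *lowered* if it is full.

*Step 3. Subproblem.* Let the entering asset vary in the entering bracket and each free asset in its free bracket. Fix all other assets. Minimize $G$ subject to the budget to obtain $x^{j+1}$. Increase $j$ and return to Step 1.

The passage from $x^j$ to $x^{j+1}$, $j\ge1$, is called a *step*. For an iterate $x$, put
$$\alpha(x)=\min_{P\text{ not full}}m_P(x),\qquad \beta(x)=\max_{P\text{ not empty}}m_P(x),\qquad R(x)=\beta(x)-\alpha(x).$$
We call $R$ the *spread*. Since a free bracket exists, $\alpha\le\lambda\le\beta$. The slopes of each asset are nondecreasing, so the algorithm stops exactly when $R=0$. Otherwise the largest violation is $\max\{\lambda-\alpha,\beta-\lambda\}$. Hence the violation $r$ of the entering bracket satisfies

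$$r\ge R/(2\omega).\tag{3}$$

Let $x^*$ solve (1). By the optimality conditions, there is a $\lambda^*$ with $m_P(x^*)\ge\lambda^*$ when $P$ is not full at $x^*$, and $m_P(x^*)\le\lambda^*$ when $P$ is not empty at $x^*$.

**Definition 2.2** The *critical numbers* are the values $|\xi_{ki}-x_i^*|$ and $|m_P(x^*)-\lambda^*|$, counted with multiplicity. There are $n(4K+1)\le5nK$ of them.

The first lemma shows that the spread is always comparable to a critical number.

**Lemma 2.1** *Let $x$ be an iterate with spread $R>0$, and let $\varepsilon=\|x-x^*\|$. Then:*

(i) $\varepsilon^2/(2\kappa)\le G(x)-G(x^*)\le n\kappa R^2/8$;

(ii) $\alpha(x)-\varepsilon\le\lambda^*\le\beta(x)+\varepsilon$;

(iii) *some critical number $\nu$ satisfies $\nu/(2n\kappa)\le R\le8n\kappa\nu$.*

*Proof* (i) The first inequality follows from strong convexity and the optimality of $x^*$. The components of $d=x^*-x$ sum to zero. Hence the derivative of $G$ at $x$ in the direction $d$ is at least $-R\|d\|_1/2\ge-\sqrt nR\varepsilon/2$. Strong convexity gives
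$$G(x)-G(x^*)\le\sqrt nR\varepsilon/2-\varepsilon^2/(2\kappa)\le n\kappa R^2/8.$$

(ii) Since $R>0$, we have $x\ne x^*$, so $x_i<x_i^*$ for some $i$. This asset has a bracket $P$ that is not full at $x$ and not empty at $x^*$. By (2),
$$\alpha(x)\le m_P(x)\le m_P(x^*)+\varepsilon\le\lambda^*+\varepsilon.$$
The other inequality is symmetric.

(iii) Let $\nu$ be the largest of zero and the following numbers:

- $|x_i-x_i^*|$, for assets that are not free at $x$;
- $\lambda^*-m_P(x^*)$, for brackets that are not full at $x$;
- $m_P(x^*)-\lambda^*$, for brackets that are not empty at $x$.

By (ii) and (2), $\nu\le R+2\varepsilon$. By (i), $2\varepsilon\le\sqrt n\kappa R$. Thus $\nu\le2n\kappa R$.

Conversely, $\alpha(x)\ge\lambda^*-\nu-\varepsilon$ and $\beta(x)\le\lambda^*+\nu+\varepsilon$, so $R\le2\nu+2\varepsilon$. To bound $\varepsilon$, put $z=x-x^*$ and $g=\nabla f(x)-\nabla f(x^*)$. For each free asset $i$,
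$$|g_i-(\lambda-\lambda^*)|\le\nu.$$
Let $y$ agree with $z$ on the assets that are not free. Choose one free component of $y$ to make $\sum_i y_i=0$, and set the other free components to zero. Then $\|y\|\le n\nu$. The vector $z-y$ is supported on free assets and sums to zero. Therefore
$$\varepsilon^2/\kappa\le g'z=g'y+g'(z-y)\le n\nu\varepsilon+\sqrt n\,\nu(\varepsilon+n\nu).$$
If $\varepsilon\ge n\nu$, the right side is at most $3n\nu\varepsilon$. In either case $\varepsilon\le3n\kappa\nu$, and so $R\le8n\kappa\nu$. In particular $\nu>0$, and $\nu$ is a critical number. □

The *length* of a step is the distance moved by the entering asset.

**Lemma 2.2** *A step from $x$ to $x^+$, with violation $r$ and length $s$, satisfies $s>0$ and*
$$\|\nabla f(x^+)-\nabla f(x)\|\le2s,\qquad G(x)-G(x^+)\ge\frac r2\min\Big\{s,\frac r2\Big\},\qquad R(x^+)\le R(x)+4s.$$

*Proof* Let $i$ be the entering asset. By symmetry, suppose that its bracket is raised. Let $m(y)$ be the gradient of the smooth objective of the subproblem. For each feasible point $y$ of that subproblem,
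$$m(x)'(y-x)=-r(y_i-x_i).\tag{4}$$
A free asset can supply money to asset $i$, so $x$ is not optimal for the subproblem. Convexity and (4) then give $s>0$.

Put $d=x^+-x$. Its negative components sum to at most $-s$. Define $v$ by $v_i=s$, by $v_l=td_l$ when $d_l<0$, and by $v_l=0$ otherwise. Here $t\in(0,1]$ is chosen so that $\sum_l v_l=0$. Then $\|v\|^2\le2s^2$, and $x+\tau v$ is feasible for the subproblem when $0\le\tau\le1$.

The optimality of $x^+$ gives $m(x^+)'(d-v)\le0$, while (4) gives $m(x)'(d-v)=0$. With $H$ as in (2), it follows that $d'Hd\le d'Hv$. By the Cauchy–Schwarz inequality,
$$\|Hd\|^2\le d'Hd\le v'Hv\le2s^2.$$
This proves the first inequality. The second follows from
$$G(x^+)\le G(x+\tau v)\le G(x)-r\tau s+(\tau s)^2$$
with $\tau s=\min\{s,r/2\}$.

Finally, a bracket that is not empty at $x^+$ either was not empty at $x$ or is the entering bracket. In both cases its marginal cost at $x$ is at most $\beta(x)$, so $\beta(x^+)\le\beta(x)+2s$. A bracket that is not full at $x^+$ was not full at $x$, so $\alpha(x^+)\ge\alpha(x)-2s$. □

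We now divide the run into *phases*. The first begins at $x^1$. A phase that begins with spread $\rho>0$ ends at the first iterate with spread at most $\rho/2$, and the next phase begins there. By Lemma 2.1(iii), each critical number accounts for at most $1+\log_2(16n^2\kappa^2)$ initial spreads. Hence

$$\text{number of phases}\le10\,nK\log_2(6n\kappa).\tag{5}$$

By (3), every step in a phase has $r>\gamma$, where
$$\gamma=\rho/(4\omega).$$
Choose $0<\eta\le\gamma/8$ and cut the phase into *blocks*. A block is closed by the first step that brings the sum of its step lengths to $\eta$ or more. The last block may remain unclosed. A step that does not close a block is an *inner step*. The *reference cost* $\bar m_P$ is the marginal cost of $P$ at the start of the block. By Lemma 2.2, before and after each inner step,

$$|m_P(x)-\bar m_P|\le2\eta\le\gamma/4.\tag{6}$$

**Definition 2.3** Fix reference costs that are nondecreasing along the brackets of each asset. An *exchange sequence* is a sequence of consecutive steps with exactly one free bracket before and after each step. In each step, money passes between the entering bracket and the free bracket, and the giver has strictly higher reference cost than the receiver.

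**Lemma 2.3** *A phase has at most $1+n\kappa\rho^2/(4\gamma\eta)$ blocks. Within a block, the following hold.*

(i) *Let $Q$ enter at an inner step and let $P$ be free before that step. Then $\bar m_Q<\bar m_P-\gamma/2$ if $Q$ is raised, and $\bar m_Q>\bar m_P+\gamma/2$ if $Q$ is lowered.*

(ii) *After that step, either $Q$ has been crossed completely or it is the only free bracket.*

(iii) *Apart from at most $2nK$ initial steps, the inner steps form an exchange sequence.*

*Proof* By Lemma 2.2, a step of length $s$ reduces $G$ by at least $(\gamma/2)\min\{s,\eta\}$. A closed block therefore reduces $G$ by at least $\gamma\eta/2$. Lemma 2.1(i), applied at the start of the phase, gives the number of blocks.

Part (i) follows from $r>\gamma$ and (6). Two brackets that are free at the same iterate have equal marginal costs, so their reference costs differ by at most $\gamma/2$. Together with (i) and $s>0$, this proves (ii).

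By (ii) and nondegeneracy, once there is exactly one free bracket, this remains true through the inner steps. By (i), the steps from then on form an exchange sequence. In all earlier steps except possibly the last, the entering bracket is crossed completely and no new bracket becomes free. Thus one bracket $P$ is free before all of these steps. By (i), comparison with $\bar m_P$ determines the direction in which any bracket can enter. Each of the $2nK$ brackets therefore enters at most once during these steps. □

## 3 Upper Bounds on the Number of Subproblems

With equal prices, no bracket can enter twice in the inner steps of a block. This gives our first bound.

**Theorem 3.1** *Let Assumption 2.1 hold and let all prices be equal. From any feasible starting point,*
$$N\le1000\,n^3\kappa K^2\log_2(6n\kappa).$$

*Proof* Here $\gamma=\rho/4$. Take $\eta=\rho/32$, so that a phase has at most $1+32n\kappa\le33n\kappa$ blocks.

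Consider the inner steps of one block. Let $\bar\alpha$ be the least reference cost of a bracket that is currently not full. A full bracket ceases to be full only when it is lowered. By Lemma 2.3(i), its reference cost then exceeds that of a free bracket. Hence $\bar\alpha$ never decreases.

Suppose that $Q$ is raised at an iterate $x$. Since the prices are equal, $m_Q(x)=\alpha(x)$. By (6),
$$\bar m_Q\le\bar\alpha+\gamma/2,$$
and this remains true in the later inner steps. Lemma 2.3(i) then shows that $Q$ cannot be lowered, and that no bracket can be raised while $Q$ is free.

After entering, $Q$ is full or is the only free bracket. In the latter case it receives money at each subsequent inner step, and it remains the only free bracket until it is full. Thus $Q$ does not enter again in the inner steps. The argument for a lowered bracket is symmetric.

A block therefore has at most $2nK+1\le3nK$ steps. By (5), $N\le1+990\,n^3\kappa K^2\log_2(6n\kappa)$, which proves the theorem. □

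With unequal prices, a bracket can enter many times. To count the steps of an exchange sequence, order all brackets by reference cost. Break ties once and for all, respecting the order of the brackets within each asset.

**Definition 3.1** Let $S$ be a set of assets. An *$S$-sequence* is a run of consecutive steps of an exchange sequence in which only assets of $S$ move. At a step whose two moving assets lie in $S$, the *cheap extreme* $A$ is the first bracket of $S$ that is not full. The *dear extreme* $B$ is the last bracket of $S$ that is not empty. Both are evaluated before the step.

**Lemma 3.1** *Let $n\ge3$. An exchange sequence has $O(K^{\lceil n/2\rceil})$ steps. It has $O(kK^{(n-1)/2})$ steps if, for some $k\ge1$, one of the following holds.*

(a) *There are two assets, each of which has at most $k$ brackets containing a value that it takes during the sequence.*

(b) *There is a set of at most $k$ brackets which, at every step and for every $S$ containing the two moving assets, includes an extreme of $S$.*

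*The implied constants depend only on $n$.*

*Proof* We begin with three facts about an $S$-sequence.

First, in the order of the brackets,
$$A\le\text{receiver}<\text{giver}\le B.\tag{7}$$
Thus $A$ and $B$ belong to different assets, since an asset cannot have a nonfull bracket below a nonempty one. Only the giver can cease to be full, and only the receiver can cease to be empty. Hence $A$ moves only forward in the order and $B$ only backward. The steps with a given cheap extreme, or a given dear extreme, are therefore consecutive. The pair $(A,B)$ takes at most $4nK$ values. Each extreme contains the current holding of its asset.

Second, consider a stretch with a fixed cheap extreme $A$. By (7), the asset of $A$ cannot give money, and it can receive money only in $A$. Once it has moved, $A$ is free until it becomes full, which ends the stretch. While $A$ is free, no other bracket receives money, so no bracket enters twice. Let $S^-$ be $S$ without the asset of $A$. Then:

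$(*)$ The stretch consists of an $S^-$-sequence, at most two further steps, and steps in which distinct brackets of $S^-$ enter.

The same holds for a fixed dear extreme.

Third, if both extremes are fixed, then $(*)$ holds with both of their assets removed from $S$. To see this, consider the first step in which one of the two assets moves, say that of $A$. In all later steps of the stretch, $A$ is free. A step that involves both assets fills $A$ or empties $B$, so it is the last step of the stretch.

Now designate some assets as *limited*, each having the property in (a). If $S$ has $p$ limited assets and $q$ others, put
$$U(S)=k^pK^{\lceil q/2\rceil}.$$
The number of brackets of $S$ that can enter is at most $pk+2qK=O(U(S))$. We claim that
$$\text{every $S$-sequence has }O(U(S))\text{ steps}.\tag{8}$$

We use induction on $|S|$. There are no steps if $|S|\le1$. The steps at which an extreme belongs to a limited asset are covered by at most $2pk$ stretches with one extreme fixed. By $(*)$ and induction, each has $O(k^{p-1}K^{\lceil q/2\rceil})$ steps. The other steps, which can occur only if $q\ge2$, form at most $4nK$ stretches with both extremes fixed. Each has $O(k^pK^{\lceil q/2\rceil-1})$ steps. Adding these bounds proves (8).

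Let $T$ be the number of steps in the whole sequence. With no limited assets, (8) gives $T=O(K^{\lceil n/2\rceil})$. Under (a), it also gives
$$T=O\big(k^pK^{\lceil(n-p)/2\rceil}\big),\qquad p=1,2.\tag{9}$$

Under (b), let $T_j$ be the greatest length of an $S$-sequence with $|S|=j$ inside the given sequence. Such an $S$-sequence is covered by at most $2k$ stretches with one extreme fixed. By $(*)$,
$$T_j\le2k\,(T_{j-1}+2+2nK).$$
Apply this once or twice, starting with $j=n$, and then use $T_j=O(K^{\lceil j/2\rceil})$. Since $n\ge3$, we again obtain (9).

For odd $n$, take $p=1$ in (9). For even $n$, take the geometric mean of the bounds $O(K^{n/2})$ and $O(k^2K^{n/2-1})$. In both cases $T=O(kK^{(n-1)/2})$. □

The next proof shows that (a) or (b) holds in every block, with values of $k$ whose sum over the run is $O(K)$.

**Theorem 3.2** *Let Assumption 2.1 hold and let $n\ge3$. From any feasible starting point,*
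$$N\le C(n,\kappa,\omega)\,K^{(n+1)/2}.$$

*Proof* All implied constants depend only on $n,\kappa,\omega$. In a phase with initial spread $\rho$, take $\eta=\gamma/(32n)$. By Lemma 2.3, the phase has $O(1)$ blocks.

Since $G$ decreases, Lemma 2.1(i) gives $\|x-x^*\|\le\sqrt n\kappa\rho/2$ throughout the phase. Each step thus has length $O(\rho)$. The inner steps of a block have total length less than $\eta$, so the total length of the phase is $O(\rho)$. By Lemma 2.2, $R=O(\rho)$ throughout. By Lemma 2.1(ii), before each step of the phase,
$$|\alpha(x)-\lambda^*|+|\beta(x)-\lambda^*|=O(\rho).\tag{10}$$

For a sufficiently large constant $C_1$, let $k_\rho$ be one plus the number of critical numbers in $[\eta,C_1\rho]$. Consider the exchange sequence of a block, and let $y$ be its first iterate.

*Case 1: $\|y-x^*\|>\gamma/8$.* The components of $y-x^*$ sum to zero. Hence one of them exceeds $\gamma/(16n)=2\eta$, and another is less than $-2\eta$. In an exchange step of length $s$, both moving assets move by $s$. Each asset therefore moves by less than $\eta$ in the whole sequence. The range of values of either of our two assets is thus contained in an interval whose points lie at distance between $\eta$ and $C_1\rho$ from its optimal holding. That interval contains at most $k_\rho-1$ breakpoints and meets at most $k_\rho$ brackets. So (a) of Lemma 3.1 holds with $k=k_\rho$.

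*Case 2: $\|y-x^*\|\le\gamma/8$.* By (2) and (6), every bracket satisfies
$$|\bar m_P-m_P(x^*)|\le2\eta+\gamma/8\le3\gamma/16.\tag{11}$$
Take a step from $x$, a set $S$ containing its moving assets, and the extremes $A,B$ of $S$. By (7) and Lemma 2.3(i), $\bar m_B-\bar m_A>\gamma/2$. One extreme $P$ therefore has $|\bar m_P-\lambda^*|>\gamma/4$. Moreover,
$$\alpha(x)-2\eta\le\bar m_A<\bar m_B\le\beta(x)+2\eta.$$
By (10) and (11), the critical number $|m_P(x^*)-\lambda^*|$ lies in $[\eta,C_1\rho]$. So (b) of Lemma 3.1 holds with $k=k_\rho$.

Lemmas 2.3 and 3.1 now show that the phase has $O(k_\rho K^{(n-1)/2})$ steps. The initial spreads at least halve from one phase to the next, and $C_1\rho/\eta$ is constant. Each critical number is therefore counted in $O(1)$ phases. With (5), this gives $\sum k_\rho=O(K)$, and the theorem follows. □

**Remark 3.1** Suppose instead that $f$ is linear, the costs are convex and piecewise linear, and the iterates are nondegenerate. The marginal costs are then constant and can serve as reference costs for the whole run. The argument for Lemma 2.3(ii), (iii) shows that all but $2nK$ steps form one exchange sequence. Lemma 3.1 gives $N=O(K^{\lceil n/2\rceil})$ for fixed $n\ge3$.

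## 4 Problems Attaining the Bounds

In each example, $f$ is a positive definite quadratic independent of $K$. Thus $-f$ is a fixed mean-variance utility function. The costs are piecewise linear, so $\kappa$ is also independent of $K$.

We specify at most $K$ brackets for each asset, and a starting point with exactly one free asset. The target of that asset is its lowest specified breakpoint. Every other target equals the starting holding, so $x^1=x^0$. To obtain exactly $K$ brackets on each side of a target, add outer brackets with costs so steep that they never enter.

The specified brackets have slope zero unless stated otherwise. All comparisons used below are strict. Sufficiently small cost rates may therefore be added to make every breakpoint a true kink, without changing the steps that we count.

**Theorem 4.1** *Let $n\ge4$ and let all prices be equal. There is a positive definite quadratic $f$ such that, for every $K$, some problem (1) with this $f$, piecewise linear costs and a suitable starting point satisfies Assumption 2.1 and has $N\ge2K^2$.*

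*Proof* It suffices to treat $n=4$. Further assets can be given terms $x_i^2/2$ and held at zero by steep costs. Let $W=0$ and
$$2f(x)=(x_1+3x_3)^2+(x_2-3x_3)^2+x_3^2+(x_1+x_2+x_3+x_4)^2.$$
On the budget hyperplane,
$$\nabla f(x)=\big(x_1+3x_3,\ \ x_2-3x_3,\ \ 3(x_1-x_2)+19x_3,\ \ 0\big)'.$$

For $0\le j\le2K+1$, make $2^{-j}$ a breakpoint of asset 1 if $j$ is even and of asset 2 if $j$ is odd. Asset 3 has $K$ equal brackets covering $[0,\delta]$, where $\delta=2^{-2K-10}$. Asset 4 has the bracket $[-2,1]$. It is always free, so $\lambda=0$. Start from $x_1=1$, $x_2=1/2$, $x_3=\delta$.

Suppose that $\{x_1,x_2\}=\{2^{-j},2^{-j-1}\}$ with $j<2K$. Up to errors of at most $19\delta$, the marginal costs of assets 1 and 2 equal their holdings, and that of asset 3 is $(-1)^j\frac32\,2^{-j}$. Asset 3 is therefore selected until it reaches $0$ for even $j$, or $\delta$ for odd $j$. It starts at the opposite end, so this takes $K$ steps. Next, the larger of $x_1,x_2$ is lowered to $2^{-j-2}$, which replaces $j$ by $j+1$. This happens for $j=0,\dots,2K-1$. □

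For unequal prices, we first describe a combinatorial process. A *group* is a set of assets with distinct constant marginal costs and a priority order. Each asset has $K$ brackets of integer width, starting at zero. We consider states with one free asset and a total holding in $\mathbb Z+\frac12$.

An asset at a breakpoint is *improving* if it has a bracket with positive violation. Under the *priority rule*, the improving asset of highest priority exchanges money with the free asset until one of the two reaches a breakpoint. Since the total is not an integer, exactly one asset is free afterwards.

To *load* an empty group with an amount $M$ is to fill its assets in order of priority, one bracket per step, until it holds $M$. To *unload* $M$ from a full group is defined symmetrically. To *settle* a group is to apply the priority rule within it until no asset is improving. Settling is finite, because the cost decreases at each step and there are finitely many states.

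**Lemma 4.1** *For odd $l$ and $K\ge1$, there are a group of $l$ assets, with total capacity $V$, and an amount $M\in\mathbb Z+\frac12$ with $M<V\le3M$, such that loading $M$ and then settling takes at least $K^{(l+1)/2}$ steps. For $l\ge3$, settling alone takes that many steps. The cost order and the priority order do not depend on $K$.*

*Proof* For $l=1$, take brackets of width 1, with $V=K$ and $M=K-\frac12$.

Given a group for $l$, negate its costs and reflect the range of each asset. In the resulting group $Y$, unloading $M$ and then settling takes at least $K^{(l+1)/2}$ steps. Add an asset $b$ that is cheaper than all of $Y$, and an asset $c$ that is dearer. Give both of them brackets of width $h=M+\frac12$. The priority order is $Y$ first, then $c$, then $b$.

Suppose that $Y$ is full, $b$ is at a breakpoint below its upper limit, and $c$ is $\frac12$ above a breakpoint. The priority rule performs the following *round*.

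1. Only $b$ is improving. It enters and takes $\frac12$ from $c$. It is then free, with room $M$ left in its bracket.
2. Every nonempty asset of $Y$ is now improving, so $M$ is unloaded from $Y$ into $b$. Asset $b$ reaches a breakpoint, and the free asset lies in $Y$. Since $Y$ has priority, it is then settled.
3. If $c$ has a bracket below it, this bracket enters. The room in $Y$ is $M<h$, so $c$ becomes free and refills $Y$. Asset $c$ ends $\frac12$ above a breakpoint, and a new round can begin.

Part 2 takes at least $K^{(l+1)/2}$ steps.

Load the enlarged group with $M^+=V+(K-1)h+\frac12$. Then $Y$ is full, $b$ is empty, and $c$ holds $(K-1)h+\frac12$. Settling performs part 2 in each of $K$ rounds, and so takes at least $K^{(l+3)/2}$ steps. The new capacity is $V^+=V+2Kh>M^+$. Since $V\ge h$,
$$3M^+-V^+=2V+(K-3)h+\tfrac32>0.$$
This completes the induction. □

For odd $n$, this lemma supplies the example. For even $n$, we use the curvature of $f$ to restart a run of order $K^{n/2}$ steps at about $\sqrt K$ different distances from the origin.

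**Theorem 4.2** *Let $n\ge3$. There are a positive definite quadratic $f$ and a price vector $\pi$, with $\omega=(3n)^{n-1}$, having the following property. For every $K\ge3$, some problem (1) with this $f$, piecewise linear costs and a suitable starting point satisfies Assumption 2.1 and has*
$$N\ge K^{(n+1)/2}/42.$$

*Proof* Assign the prices $1,3n,\dots,(3n)^{n-1}$ in increasing order of priority. Suppose that, for some $\rho>0$, the marginal costs of the specified brackets containing the current holdings are within $\rho/4$ of numbers in $\{0,\rho,\dots,n\rho\}$. Suppose also that different assets correspond to different numbers. Every positive violation then lies between $\rho/2$ and $(n+\frac12)\rho$. Since $3n>2n+1$, the algorithm selects the improving asset of highest priority. If these estimates hold along the step, money moves until one of the two assets reaches a breakpoint. The algorithm then follows the priority rule.

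*Odd $n$.* Take the group of Lemma 4.1 with $l=n$. Let $v$ be the permutation of $(1,\dots,n)$ that gives its cost order, and put $f(x)=\frac12\|x\|^2+v'x$. Scale all holdings so that they lie in $[0,\frac14]$, and start from the loaded state. The preceding paragraph applies with $\rho=1$, so $N\ge K^{(n+1)/2}$.

*Even $n$: the utility function.* Take the reflected group $Y$ with $l=n-3$, and its numbers $V$, $M$ and $h=M+\frac12$. Add three assets $a,b,c$. The priority order is $Y$, then $c$, then $b$, then $a$. Put
$$v_b=1,\qquad v_c=n-1,\qquad v_a=n,$$
and give the assets of $Y$ the values $2,\dots,n-2$ in their cost order. Define
$$u=e_a-e_c,\qquad g=v+\tfrac12e_c,\qquad H=I-\tfrac12uu'+2gg',\qquad f(x)=\tfrac12x'Hx-\tfrac12x_c.$$
The matrix $I-\frac12uu'$ is positive semidefinite, with kernel spanned by $u$. Since $g'u=\frac12$, the matrix $H$ is positive definite and $Hu=g$.

*The brackets.* Put
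$$k=\lfloor\sqrt{K/3}\rfloor,\qquad \rho_t=(2n-1)^{1-t},\qquad D=V+(k-1)h+\tfrac12.$$
Let $w$ be the least multiple of $h$ exceeding $D$. Since $V\le3M$, we have $w\le(k+2)h$, and hence $kw\le Kh$.

Let $\delta$ be a sufficiently small power of $1/(2n-1)$, and put $W=D\delta$. Scale the brackets of $Y$ by $\delta$. Give $b$ a total of $K$ brackets of width $h\delta$, starting at zero. For $t=1,\dots,k$, specify the following.

- Asset $c$ has $k$ short brackets of width $h\delta$ starting at $-\rho_t$, followed by one long bracket ending at $-\rho_{t+1}$. These brackets have slope $(1-\rho_t)/2$.
- Asset $a$ has, going down from $\rho_t$, first $k-1$ short brackets of width $w\delta$. It then has one long bracket ending at $\rho_{t+1}+(D+\frac12)\delta$, and one short bracket ending at $\rho_{t+1}$.

Each of $a,c$ has $k(k+1)\le K$ brackets. The slopes of $c$ are nonnegative and nondecreasing. All breakpoints are multiples of $\delta$, and we choose the added outer breakpoints in the same way. Since $W/\delta$ is not an integer, every feasible point is nondegenerate.

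At a point $x=\rho_tu+O(\delta)$, the marginal costs are $\rho_tv_i+O(\delta)$. For asset $c$, this refers to its brackets with index $t$. Its preceding long bracket has marginal cost
$$(n-\tfrac12)\rho_t-\tfrac12\rho_{t-1}+O(\delta)=O(\delta),$$
and so is cheaper than every other asset. These error terms have constants depending only on $n$ and $K$. For small $\delta$, the algorithm therefore follows the priority rule near each $\rho_tu$.

For $1\le t\le k$ and $0\le j<k$, let $X(t,j)$ be the state in which $Y$ is full and
$$x_b=jw\delta,\qquad x_c=-\rho_t+\big((k-1)h+\tfrac12\big)\delta,\qquad x_a=\rho_t-jw\delta.$$
Its holdings sum to $W$. Start from $X(1,0)$. We show that the algorithm visits all $k^2$ of these states, and performs part 2 of a round $k$ times after each.

*The run from $X(t,j)$.* Asset $a$ has the lowest priority, so it does not interrupt the rounds of Lemma 4.1. These continue through part 2 of the $k$th round, when $x_c=-\rho_t$. The bracket of $c$ below this point is cheaper than $b$ and all of $Y$, and the bracket above is dearer. Thus $c$ is not improving while the free asset lies in $Y\cup\{b\}$. The rule now settles $Y\cup\{b\}$. Since $b$ is the cheapest of these assets and has enough room, this ends with $Y$ empty and $b$ free at $(jw+D)\delta$. Then $a$ is lowered. It brings $b$ to its next breakpoint $(j+1)w\delta$ and becomes free.

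*The case $j<k-1$.* Asset $a$ has $D\delta$ left in its short bracket. By priority, this amount fills $Y$ and then raises $c$ by $((k-1)h+\frac12)\delta$. The resulting state is $X(t,j+1)$.

*The case $j=k-1$ and $t<k$.* Asset $a$ is in its long bracket. It fills $Y$ and the $k$ short brackets of $c$. The long bracket of $c$ then enters. Along this subproblem, $x=\rho u+O(\delta)$ with $\rho_{t+1}\le\rho\le\rho_t$. The marginal cost of $a$ exceeds that of $c$ by
$$\rho/2+\rho_t/2+O(\delta)>0.$$
Money therefore moves from $a$ to $c$ until one of them reaches a breakpoint. When $a$ reaches $\rho_{t+1}+(D+\frac12)\delta$, the budget gives
$$x_c=-\rho_{t+1}-\big(V+kw+\tfrac12\big)\delta,$$
which is inside the long bracket of $c$. So $a$ stops first, and $c$ is free.

The iterate is now near $\rho_{t+1}u$, where the free bracket of $c$ is cheaper than every other asset. Hence $Y$ is emptied into $c$, and then $b$ is emptied into $c$. This leaves $x_c=-\rho_{t+1}-\delta/2$. Next $a$ is lowered, brings $c$ to $-\rho_{t+1}$, and becomes free with $D\delta$ left in its bracket. This amount fills $Y$ and raises $c$ by $((k-1)h+\frac12)\delta$. The resulting state is $X(t+1,0)$.

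*The count.* Part 2 of a round is performed at least $k^3$ times, and each time it takes at least $K^{(n-2)/2}$ steps. Since $k\ge\frac12\sqrt{K/3}$,
$$N\ge k^3K^{(n-2)/2}\ge K^{(n+1)/2}/42.$$
This proves the theorem. □

## 5 Conclusions

We have determined the worst-case exponent of $K$ in the number of subproblems solved by the algorithm of [1]. The results assume one budget equation, nondegenerate iterates and a bounded condition number. When holdings are recorded in money or weights, the exponent is 2 for all $n\ge4$, and the bound is polynomial in $n$ and $\kappa$. When they are recorded in shares at fixed prices, the worst-case exponent is $(n+1)/2$ for all $n\ge3$.

An implementation that records shares obtains the quadratic bound by dividing each multiplier by the price of its asset before choosing the smallest. The subproblems need no other change.

We do not claim that the dependence on $n$ and $\kappa$ in Theorem 3.1 is best possible. The examples of Theorem 4.2 use a price ratio exponential in $n$ and brackets of very different widths. The exact exponent for a prescribed price ratio, or for several linear constraints, is not determined here.
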